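\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Sc}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{A cascade of transitions to quasi-periodic waves in a kinetic mean-field game of self-propelled agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We describe the nonlinear dynamics near the ordered state, or flock, of the kinetic Czir\'ok mean-field game. It is governed by the number $M$ of pairs of real roots of an explicit dispersion function, which we assume to be simple. If $M=0$, the flock is nonlinearly stable. If $M=1$, each nearby initial density has a two-parameter family of small Nash equilibria. Outside a set of data of codimension two, exactly two of these converge to travelling waves, and the others converge to waves with two phases. For general $M$, under a nondegeneracy condition and for almost every alignment strength, we prove that most small initial perturbations admit an equilibrium converging exponentially to a quasi-periodic wave with $M$ phases. Conversely, a family of small waves with fewer than $2M$ parameters attracts small equilibria, at a fixed exponential rate, only from a null set of data. For a range of alignment strengths we verify the hypotheses on long domains, where $M$ is the integer part of $r_*/r$, with $r$ the cost of control and $r_*$ explicit. The transition to travelling waves is thus the first step of an unbounded cascade.
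\end{abstract}

\maketitle

\begin{quotation}
What happens to a flock of optimizing agents after uniform motion has lost stability? Simulations suggest a travelling wave. We show that, near the uniform state, this answer is correct only in a first window of parameters. As control becomes cheaper, further wavelengths become undamped, and each retains an amplitude and a phase set by the initial state. The population can then settle into a superposition of bands moving at incommensurate speeds. The reason is a time-reversal symmetry that the game has, although each agent's motion is noisy and damped.
\end{quotation}

\section{Introduction}

Mean-field games (MFGs) describe Nash equilibria of large populations \cite{LL,HMC}. Grover and Huo \cite{GH} proposed an MFG counterpart of the Czir\'ok model of collective motion \cite{CBV,GPY}, in which agents on a circle choose their acceleration so as to match a speed set by their neighbours. They related linear stability of the flock to the absence of imaginary eigenvalues, under an additional invertibility assumption. They found numerically that two eigenvalues reach the imaginary axis as the cost of control decreases, and that a travelling wave then appears. The nonlinear analysis was left open.

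Convergence to a stationary state is known for monotone couplings \cite{CLLP}, and locally under a positivity condition that excludes imaginary eigenvalues \cite{CD}. For discounted potential games, all limit points of equilibria are stationary \cite{Hofer}. Work on instability has concentrated on a first bifurcation, leading to stationary patterns \cite{Kar}, travelling waves \cite{Yin} or time-periodic solutions \cite{Cirant,CN}; see also Ref.~\onlinecite{LG}. We know of no earlier construction of equilibria with arbitrarily many independent frequencies that starts from a prescribed initial density in a nonlinear autonomous MFG.

In this paper, we follow the model of Ref.~\onlinecite{GH} through all the transitions of its flock. Each one adds a phase to the waves that can be reached from typical nearby data. This resembles the Landau--Hopf scenario, which is not generic in dissipative systems \cite{RT}. Here it occurs because the game is reversible, although it is not a potential game. Our results concern the infinite-horizon game near the flock.

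The proof has three parts. We first use the Cole--Hopf transformation \cite{USG} to write the game as a fixed point equation with exponentially fading memory. We then solve the linearized initial value problem. Its index is a winding number, as in the determinacy theory of macroeconomics \cite{Onatski,ARS}. A conserved indefinite form shows that the initial density fixes exactly half of the undamped amplitudes, by an argument modelled on Riccati theory \cite{LR}. Finally, we reduce to a center manifold in the manner of Faye and Scheel \cite{FS}, and use the theory of reversible systems \cite{Devaney,Moser,Sevryuk}.

\section{The mean-field game Czir\'ok model}

\subsection{Equilibria and waves}

An agent on a circle of length $l>2$ obeys $dx=u\,dt$, $du=\alpha\,dt+\sigma\,dw$, and pays $(g(t,x)-u)^2+r\alpha^2$ per unit time. The density $\rho$ and the value function $\mathsf V$ satisfy \cite{GH}
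\begin{align}
\partial_t\rho+u\partial_x\rho&=\tfrac1{2r}\partial_u(\rho\,\partial_u\mathsf V)+\tfrac{\sigma^2}2\partial_u^2\rho,\label{eq:FP}\\
-\partial_t\mathsf V-u\partial_x\mathsf V&=\tfrac{\sigma^2}2\partial_u^2\mathsf V-\tfrac1{4r}(\partial_u\mathsf V)^2+(g-u)^2,\\
g(t,x)&=G\Big(\iint u'\phi(x-x')\rho(t,x',u')\,dx'du'\Big).
\end{align}
We have absorbed the ergodic constant into $\mathsf V$. Here $\phi=\frac l2\mathbf 1_{[-1,1]}$ and $G(u)=\frac{h+1}5u-\frac h{125}u^3$, with alignment strength $h>4$. The \emph{flock} is the homogeneous stationary solution with $g\equiv\xi$, where
\[
\xi=5\sqrt{(h-4)/h},\qquad \gamma:=G'(\xi)=(13-2h)/5<1 .
\]

Until Sec.~\ref{sec:count} we measure time in units of $\sqrt r$ and speed in units of $(\sigma^2\sqrt r/2)^{1/2}$, and we move with the flock. We keep the names $\xi,G,\phi$ for the rescaled objects. Let $\Sc$ be the rescaled circle and $\phi_k$ the Fourier coefficients of $\phi$, so that $\phi_0=1$. Put $v=u-\xi$ and $f=g-\xi$.

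In the flock, an agent follows the process $Z=(X,V)$ given by $dX=V\,dt$, $dV=-V\,dt+\sqrt2\,dw$. Its invariant density $\bar\rho$ is uniform in $x$ and standard Gaussian in $v$. The substitution $\mathsf V=v^2-2t-4\log\varphi$ makes the value equation linear. In Feynman--Kac form it reads
\begin{gather}
\varphi(s,z)=\E\big[e^{\mathcal A_f(s,t)}\varphi(t,Z_t)\,\big|\,Z_s=z\big]\qquad(s\le t),\label{eq:FK}\\
\mathcal A_f(s,t)=\int_s^t\big(\tfrac12V_{t'}f(t',X_{t'})-\tfrac14f(t',X_{t'})^2\big)dt'.\notag
\end{gather}
The solution of Eq.~(\ref{eq:FP}) with $\rho(0)=\mu$ is the law of $Z_t$ under the measure $Q$ that has density $e^{\mathcal A_f(0,t)}\varphi(t,Z_t)/\varphi(0,Z_0)$, up to time $t$, with respect to the process started from $\mu$. The consistency condition is
\begin{equation}
f(t,x)=G(\E^QO_{t,x})-\xi,\qquad O_{t,x}=(\xi+V_t)\phi(x-X_t).\label{eq:cons}
\end{equation}
We write $\mu=\bar\rho+\lambda$, and use the norm $\|\lambda\|=\iint|\lambda|e^{v^2/4}dx\,dv$ on perturbations of zero mass.

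\begin{definition}
An \emph{equilibrium from} $\mu$ is a bounded continuous $f$ on $[0,\infty)\times\Sc$ for which Eqs.~(\ref{eq:FK},\ref{eq:cons}) hold with some $\varphi>0$ such that
\begin{equation}
|\log\varphi(t,z)-\log\varphi(t,0)|\le C(1+|v|)\quad\text{for all }t,z.\label{eq:growth}
\end{equation}
An \emph{eternal solution} is defined in the same way on $\R\times\Sc$, with $\rho$ the limit of the solutions of Eq.~(\ref{eq:FP}) started from $\bar\rho$ at times tending to $-\infty$. A \emph{wave with $p$ phases} is an eternal solution $\mathsf w(\theta+\nu t-kx)$, with $\mathsf w\in C(\T^p)$, $\theta,\nu,k\in\R^p$ and $p$ minimal.
\end{definition}

Condition (\ref{eq:growth}) replaces the terminal condition. The small waves with one phase are the travelling waves. We say that $f$ \emph{converges at rate $\delta$} to $W$ if $\sup_x|f-W|=O(e^{-\delta t})$. For small solutions, Lemma~\ref{lem:response} shows that the densities then converge in $L^1$ at the same rate.

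\subsection{Main results}

For a wavenumber $k>0$ of $\Sc$, put $c=\omega/k$ and
\begin{equation}
D_k(\omega)=1-\gamma\phi_k\,c(c+\xi)I_k(\omega),\qquad
I_k(\omega)=\int_0^\infty\cos(\omega t)\,e^{-k^2(t-1+e^{-t})}dt.\label{eq:D}
\end{equation}
A \emph{neutral mode} is a pair $(k,\omega)$ with $\omega$ real and $D_k(\omega)=0$. We shall see that there are finitely many. We use two hypotheses.

\medskip\noindent\textbf{(S)} All real roots of the functions $D_k$ are simple.

\medskip\noindent Since $D_k(\pm\infty)=1$, the neutral modes then form $M$ pairs $(k_j,\omega_j^+)$, $(k_j,\omega_j^-)$, with $\pm D_{k_j}'(\omega_j^\pm)>0$.

\medskip\noindent\textbf{(N)} With $r,\sigma,l$ fixed, (S) holds for $h$ in an interval $H$. For each $m\in\Z^M$ with $0<|m|_1\le2$, the functions $\omega_1^+,\dots,\omega_M^+,\ m\cdot\omega^-$ of $h$ are linearly independent over $\R$.

\medskip Lemma~\ref{lem:linear} provides a bounded linear map $\lambda\mapsto A\lambda\in\C^M$, which gives the amplitudes excited by $\lambda$ in the linearized game. A \emph{test space} is a finite-dimensional space $\Lambda$ of perturbations, with $\lambda/\bar\rho$ bounded, such that $A\Lambda=\C^M$. Every finite-dimensional space of such bounded perturbations lies in a test space. Below, $\delta>0$ is any sufficiently small number.

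\begin{theorem}[The first transition]\label{thm:first}
Assume (S). There is $\eps_1>0$ such that the following holds when $\|\lambda\|$ is small enough.

(a) If $M=0$, there is exactly one equilibrium with $\|f\|_\infty\le\eps_1$. It converges to the flock at rate $\delta$.

(b) If $M=1$, there is a family of distinct equilibria, indexed by a disc in $\C$, which contains all equilibria with $\|f\|_\infty\le\eps_1$. Unless $\lambda$ lies on a Lipschitz manifold of codimension two, exactly two members converge to travelling waves, and all others converge to waves with two phases. The rate is $\delta$. The two travelling waves have speeds near $\omega_1^+/k_1$ and $\omega_1^-/k_1$, and the first has amplitude $|A\lambda|+O(\|\lambda\|^2)$.
\end{theorem}

\begin{theorem}[Waves with $M$ phases]\label{thm:kam}
Assume (N), with $M\ge1$. For almost every $h\in H$, each test space contains a set of Lebesgue density one at $0$ with the following property. For $\lambda$ in this set, there is an equilibrium from $\bar\rho+\lambda$, of size $O(\|\lambda\|)$, that converges at rate $\delta$ to a wave with exactly $M$ phases,
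\[
W(t,x)=\sum_{j=1}^M|(A\lambda)_j|\cos(\theta_j+\nu_jt-k_jx)+o(\|\lambda\|).
\]
The frequencies $\nu_j=\omega_j^++o(1)$ are rationally independent.
\end{theorem}

These waves depend on $2M$ parameters. No smaller family can replace them.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume (S), with $M\ge1$, and let $\Lambda$ be a test space. There is $\eps_1>0$ with the following property. Let $\mathcal W$ be a set of eternal solutions bounded by $\eps_1$, of Hausdorff dimension less than $2M$ in the metric $\sup_{|t|\le1,\,x}|W-W'|$. Then, for almost every $\lambda\in\Lambda$ with $\|\lambda\|\le\eps_1$, no equilibrium with $\|f\|_\infty\le\eps_1$ converges at rate $\delta$ to a member of $\mathcal W$.

If $M\ge2$ and the $2M$ speeds $\omega_j^\pm/k_j$ are distinct, this applies to the set of all travelling waves bounded by $\eps_1$, together with the flock.
\end{theorem}

The last theorem shows that every $M$ occurs. It is stated in the original units, with
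\[
r_*(h)=\frac{|13-2h|}{2\pi\sigma^2}\sqrt{\frac5{2h}}\;l .
\]

\begin{theorem}[The cascade]\label{thm:count}
(a) Fix $\sigma>0$, $h_0\in(4,9)\setminus\{13/2\}$, an integer $M\ge0$ and $R\in(M,M+1)$. Put $r=r_*(h_0)/R$. There is an interval $H$ around $h_0$ such that, for all large $l$, (N) holds on $H$ with exactly $M$ pairs of neutral modes, whose speeds are distinct.

(b) For $l=10$, $h=5$, $\sigma=2$ and $r=0.8$, the values for which Ref.~\onlinecite{GH} displays a travelling wave, (S) holds with $M=1$.
\end{theorem}

\section{The best response}

We allow $f$ to be any small real Borel function on $\R\times\Sc$. Denote the right side of Eq.~(\ref{eq:cons}) by $F_+[f,\lambda]$ when $\rho(0)=\bar\rho+\lambda$, and by $F[f]$ when $\rho$ is started in the remote past. Put $\mathcal R=F_+-F$ for $t\ge0$, and $|f|_{t,n}=\sup_{|s-t|\le n,\,x}|f(s,x)|$.

\begin{lemma}\label{lem:response}
There are $\eps_0,\kappa>0$ such that the following holds for $\|f\|_\infty,\|\lambda\|<\eps_0$. Equations~(\ref{eq:FK},\ref{eq:growth}) have a solution, unique up to a constant factor, on $\R$ and on $[0,\infty)$. The functions $F$ and $F_+$ are well defined, continuous in $(t,x)$ and smooth in $(f,\lambda,h)$. For every $i$,
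\begin{align}
|D^iF(f_1,\dots,f_i)(t,x)|&\le C_i\sum_{n\ge1}e^{-\kappa n}\prod_j|f_j|_{t,n},\label{eq:E1}\\
|D^i\mathcal R((f_1,\lambda_1),\dots,(f_i,\lambda_i))(t,x)|&\le C_ie^{-\kappa t}\sum_{n\ge1}e^{-\kappa n}\prod_j\big(|f_j|_{t,n}+\|\lambda_j\|\big).\label{eq:E2}
\end{align}
The same bounds hold for derivatives in $h$, and uniformly for the means of observables of $Z_t$ bounded by $1$. The map $F$ commutes with translations and with the reversal $(t,x)\mapsto(-t,-x)$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the space of Borel functions with norm $\sup|\zeta|e^{-|v|}$. Since $V_t-e^{-t}V_0$ is a Gaussian process independent of $V_0$,
\begin{equation}
\E_z\exp\Big(\tfrac12\int_0^t|V_s|ds+\beta|V_t|\Big)\le C_{t,\beta}\,e^{(1/2+\beta e^{-t})|v|}.\label{eq:mom}
\end{equation}
The process $Z$ has a positive continuous transition density. By Harris's theorem \cite{HM}, its semigroup converges exponentially, in operator norm on $\mathcal B$, to the projection $P\zeta=\bar\rho(\zeta)1$.

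Let $U_n$ be the operator in Eq.~(\ref{eq:FK}) for the interval $[nT,(n+1)T]$, with $T\ge1$. By Eq.~(\ref{eq:mom}), it depends analytically on $f$ as an operator on $\mathcal B$. So does the operator $U_n^O$ obtained by inserting a factor $O(Z_t)$, where $|O|\le C(1+|v|)$ and $t$ is in this interval. Given a small $\eta$, choose $T$ and then $\eps_0\le\min(1/4,1/T)$ so that $\|U_n-P\|\le\eta$.

Consider the maps
\[
\zeta\mapsto U_n\zeta/\bar\rho(U_n\zeta),\qquad \psi\mapsto\psi U_n/\psi(U_n1)
\]
on the sets $\{\bar\rho(\zeta)=1,\ \|\zeta\|\le C_0\}$ and $\{\psi\in\mathcal B^*:\psi(1)=1,\ \|\psi\|\le C_0\}$. For $\eta$ small in terms of $C_0$, they are $\frac12$-contractions, with values within $O(\eta)$ of $1$ and of $\bar\rho$. Hence there are unique two-sided orbits, $\varphi_n$ backward and $\psi_n$ forward. They are positive, and smooth in $f$ with bounded derivatives of every order. After multiplication by constants, the $\varphi_n$ extend to a solution of Eq.~(\ref{eq:FK}).

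We claim that $\varphi_n\ge ce^{-|v|}$, with $c$ an absolute constant. Let $j\ge1$ be the first integer with $e^{-jT}|v|\le1$. Then $|V_{jT}|\le3$ with probability at least $3/4$, and $\varphi_{n+j}\ge1/2$ on that event. Also $\E_z|\mathcal A_f(0,jT)|\le\eps_0(|v|+jT)$, and each normalizing factor is at most $2$. Jensen's inequality gives
\[
\varphi_n(z)\ge\tfrac38\,2^{-j}\exp\big(-\tfrac43\eps_0(|v|+jT)\big)\ge ce^{-|v|}.
\]
The same argument applies between grid times, so Eq.~(\ref{eq:growth}) holds.

Let $\tilde\varphi$ be another solution. Applying Eqs.~(\ref{eq:FK},\ref{eq:growth},\ref{eq:mom}) over a long fixed interval shows that $\|\tilde\varphi(nT)\|/\psi_n(\tilde\varphi(nT))$ is bounded. Write $\tilde\varphi(nT)=c_n\varphi_n+\zeta_n$ with $\psi_n(\zeta_n)=0$. The operator $U_n$ maps $\ker\psi_{n+1}$ to $\ker\psi_n$ with norm $O(\eta)$. Thus $\|\zeta_n\|/c_n\le\frac12\|\zeta_{n+1}\|/c_{n+1}$, and boundedness forces $\zeta_n=0$.

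For the initial value problem, let $\psi_0^+$ be the normalization of $\mu/\varphi_0$. Since $\bar\rho(1/\varphi_0)\ge1$, its norm is bounded by an absolute constant, which we take as $C_0$. It is smooth in $(f,\lambda)$ with bounded derivatives, because derivatives of $1/\varphi_0$ grow at most exponentially in $v$. With $\psi_n^+$ its forward orbit,
\[
\E^QO(Z_t)=\psi_n^+(U_n^O\varphi_{n+1})\big/\psi_n^+(U_n\varphi_{n+1}).
\]
The formula for $F$ is the same with $\psi_n$. Continuity in $(t,x)$ holds because $X_t$ has no atoms. The parameter $h$ enters only through $\xi$ and $G$ in Eq.~(\ref{eq:cons}).

By contraction, $\mathcal R(t)=O(2^{-t/T})$. Likewise, changing $f$ outside $[t-n,t+n]$ changes $F(t)$ and $F_+(t)$ by $O(2^{-n/T})$. Write $F$ and $\mathcal R$ as telescoping sums over the truncations of $f$ to these intervals. The $n$th terms are $O(2^{-n/T})$ and $O(2^{-(n+t)/2T})$, and have bounded derivatives of all orders. By the Landau--Kolmogorov inequality, on a smaller ball their derivatives obey the square roots of these bounds. This gives Eqs.~(\ref{eq:E1},\ref{eq:E2}).

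If $f$ has compact support, the mean that defines $F$ is $\E[Oe^{\mathcal A_f(-\infty,\infty)}]/\E[e^{\mathcal A_f(-\infty,\infty)}]$ for the stationary process. The law of that process is invariant under translations and under $(X_t,V_t)\mapsto(-X_{-t},V_{-t})$, and $\phi$ is even. This proves the symmetries for such $f$, and truncation gives the general case.
\end{proof}

Small equilibria are therefore the solutions of $f=F_+[f,\lambda]$, and small eternal solutions are those of $f=F[f]$.

\section{Linearization and the boundary value problem}

\subsection{The dispersion function}

Let $K=DF[0]$, $K_+=D_fF_+[0,0]$ and $B=D_\lambda F_+[0,0]$. Differentiating the density of $Q$ gives, for the stationary process,
\begin{equation}
K_+f(t,x)=\frac\gamma2\int_0^\infty\E\,\mathrm{Cov}\big(O_{t,x},V_sf(s,X_s)\,\big|\,Z_0\big)\,ds.\label{eq:K}
\end{equation}
For $K$, the integral is over $\R$ and there is no conditioning. Both operators preserve Fourier modes in $x$. We have $\E e^{ik(X_s-X_t)}=e^{-k^2(|t-s|-1+e^{-|t-s|})}$ and $ikV_se^{ikX_s}=\partial_se^{ikX_s}$. It follows that $1-K$ multiplies $e^{i(kx-\omega t)}$ by $D_k(\omega)$. For $k=0$ the multiplier is $1-\gamma/(1+\omega^2)>0$.

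On the Gaussian space $L^2$ in $v$, put $\partial=\partial_v$, $\partial^*=v-\partial_v$ and $\mathcal L=ikv-\partial^*\partial$. Inner products are antilinear in the first entry. Given $V_0$ and $V_t$, the displacement is Gaussian with variance $2t-4\tanh(t/2)$. Hence $e^{t\mathcal L}$ decays exponentially for $k\ne0$.

For real $\omega$, let $p=(-\mathcal L-i\omega)^{-1}v$. Then $c^2I_k=\mathrm{Re}\langle v,p\rangle=\|\partial p\|^2$, while $|\langle v,p\rangle|\le\|\partial p\|$. Thus $0\le c^2I_k\le1$. An integration by parts also gives $|\omega I_k|\le1$. So every neutral mode satisfies
\begin{equation}
1\le|\gamma\phi_k|\Big(1+\frac{\xi}{\max(k,|c|)}\Big).\label{eq:apriori}
\end{equation}
Now $\phi_k\to0$, and $D_k$ is analytic near the real axis and tends to $1$ at infinity. Therefore there are finitely many neutral modes.

\subsection{Which amplitudes the initial density determines}

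Assume (S). For $a=(a^+,a^-)\in\C^{2M}$, let
\[
E_a=\mathrm{Re}\sum_{j,\pm}a_j^\pm e^{i(k_jx-\omega_j^\pm t)}.
\]
Define $\Pi f\in\C^{2M}$ by letting $E_{\Pi f}$ be the orthogonal projection of $f$ onto these functions in $L^2(\chi_0(t)\,dt\,dx)$. Here $\chi_0\ge0$ is a smooth even bump function supported in $[-1,1]$.

Let $\mathcal C_\eta$ be the continuous functions on $\R\times\Sc$ with norm $\sup e^{-\eta|t|}|f|$. Let $\mathcal X_\eta=e^{-\eta t}C_0([0,\infty)\times\Sc)$, with norm $\|f\|_\eta=\sup e^{\eta t}|f|$. We take $2\delta<\kappa$, and $\delta$ so small that the multipliers have no nonreal roots with $|\mathrm{Im}\,\omega|\le2\delta$.

\begin{lemma}\label{lem:linear}
Let $0<\eta\le\delta$.

(i) The map $(1-K,\Pi):\mathcal C_\eta\to\mathcal C_\eta\times\C^{2M}$ is an isomorphism.

(ii) For each $z\in\mathcal X_\eta$ and $a^-\in\C^M$, there is a unique $(y,a^+)\in\mathcal X_\eta\times\C^M$ with $(1-K_+)(y+E_a)=z$. For $z=B\lambda$ we have $a^+=A\lambda+Sa^-$, where $A$ is onto and $S$ is invertible.

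(iii) On $\mathcal X_{-\delta}$, the operator $1-K_+$ is onto. Its kernel consists of the functions $y+E_a$ in (ii) with $z=0$.
\end{lemma}

For $M=0$, part (ii) gives linear stability without the invertibility assumption of Ref.~\onlinecite{GH}.

\begin{proof}
\emph{Step 1: reduction to one mode.} The covariance in Eq.~(\ref{eq:K}) is bounded by a constant times
\[
\min\big(\|\phi\|_{L^2},\ \|\phi\|_\infty e^{-\kappa|t-s|}\big)\sup_x|f(s,x)|.
\]
On functions without low Fourier modes, we may subtract a Fej\'er mean from $\phi$. There $K$ and $K_+$ have norm at most $1/2$, so finitely many modes remain.

By Wiener's lemma, on each mode $1-K$ is invertible on $e^{\eta t}C_b(\R)$ and on $e^{-\eta t}C_b(\R)$. These two spaces span $\mathcal C_\eta$. The two inverses differ by the residues at the real roots. This proves (i).

On each mode, $K_+$ is the Wiener--Hopf truncation of $K$ plus an operator with a continuous kernel that decays exponentially in $t$ and $s$. The latter is compact. By Krein's theorem \cite{Krein}, a scalar Wiener--Hopf operator with integrable kernel and nonvanishing symbol is Fredholm on $C_0$, and its index is the winding number of the symbol, with a fixed sign convention.

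Let $D_k$ have $2M_k$ real roots. It is real on the real axis, so its winding numbers along $\mathrm{Im}\,\omega=\pm\eta$ are opposite. They differ by $2M_k$. Also, the index cannot decrease on passing from $\mathcal X_\eta$ to $\mathcal X_{-\eta}$, in which $\mathcal X_\eta$ is dense. Hence the index on $\mathcal X_{\pm\eta}$ is $\mp M_k$.

Thus $(y,a^+)\mapsto(1-K_+)(y+E_{(a^+,0)})$ has index zero, and we must show that it is injective. For $k=0$, an element of the kernel solves $\ddot y=(1-\gamma)y$ with $y(0)=0$, and so vanishes. From now on $k>0$.

\emph{Step 2: a conserved form.} Write the perturbations of $f$, $\varphi$ and $\rho/\bar\rho$ as $y$, $p$ and $m$ times $e^{ikx}$, where $y$ now includes the oscillating part. With $\mathsf n=\langle1,m\rangle$ and $\mathsf q=\langle v,m\rangle$, the linearized game is
\begin{equation}
p(t)=\tfrac12\int_0^\infty e^{s\mathcal L}v\;y(t+s)\,ds,\qquad \dot m=\mathcal L^*m+2\partial^*\partial p,\qquad y=\gamma\phi_k(\xi\mathsf n+\mathsf q).\label{eq:lin}
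\end{equation}
We take $m(0)$ to be a polynomial. Then $p$ and $m$ are superpositions of polynomials times $e^{i\beta v}$, $|\beta|\le k$, which justifies the computations below. For $Y=(p,m)$ define the Hermitian form
\[
\Omega(Y,Y')=\frac1{2i}\big(\langle p,m'\rangle-\langle m,p'\rangle\big)+\frac{\gamma\phi_k\xi}{4k}\,\bar{\mathsf n}\mathsf n'.
\]
The first two equations of (\ref{eq:lin}) give $\dot p=-\mathcal Lp-\frac12yv$ and $\dot{\mathsf n}=-ik\mathsf q$. Therefore
\begin{equation}
\frac d{dt}\Omega(Y,Y)=-\tfrac12\,\mathrm{Im}\Big(\overline{\big(y-\gamma\phi_k(\xi\mathsf n+\mathsf q)\big)}\;\mathsf q\Big).\label{eq:flux}
\end{equation}
So $\Omega$ is conserved on solutions of Eq.~(\ref{eq:lin}), and by polarization on pairs of solutions. In particular, plane waves with different real frequencies are orthogonal.

Apply Eq.~(\ref{eq:flux}) to the response to $y=e^{-i\omega t}$, with $\omega=\omega_j^\pm+i\eta'$, for which $\mathsf q=c^2I_ky$. Letting $\eta'\to0$ shows that $\Omega$ takes the value
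\[
s_j^\pm=\tfrac14c^2I_k(\omega_j^\pm)D_k'(\omega_j^\pm)
\]
on the plane wave. Thus $\pm s_j^\pm>0$. If a solution has $m(0)=0$ and asymptotic amplitudes $a$, then comparing $t=0$ with $t\to\infty$ gives
\begin{equation}
\sum_js_j^+|a_j^+|^2+\sum_js_j^-|a_j^-|^2=0.\label{eq:balance}
\end{equation}

\emph{Step 3: injectivity.} Suppose $m(0)=0$ and $a^-=0$. By Eq.~(\ref{eq:balance}), $a=0$, so $Y$ decays. The kernel of $K_+$ is continuous and has an exponentially decaying $t$-derivative. Hence $y$ is $C^1$, and $\dot Y$ is also a decaying solution. Therefore
\[
0=\Omega(Y,\dot Y)\big|_{t=0}=-i\|\partial p(0)\|^2,
\]
and $p(0)$ is constant in $v$.

We have $ikv=\mathcal L1$ and $e^{s\mathcal L}1=\exp\big(ik(1-e^{-s})v-k^2\int_0^s(1-e^{-t})^2dt\big)$. Integration by parts gives
\[
2ik\,p(0)=-y(0)-\int_0^\infty\dot y(s)\,e^{s\mathcal L}1\,ds .
\]
In the variable $k(1-e^{-s})$, the integral is the Fourier transform of an integrable function. It can be constant in $v$ only if $\dot y=0$. Hence $y=0$. This proves unique solvability in (ii), and Eq.~(\ref{eq:balance}) shows that $S$ is invertible.

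\emph{Step 4: surjectivity.} If $A$ is not onto, then for some $k$ there is $b\ne0$ with $\sum_js_j^+\bar b_ja_j^+=0$ for all solutions $Y$ with $a^-=0$ and polynomial $m(0)$. Let $Y'$ be the solution with $m'(0)=0$ and amplitudes $(b,S^{-1}b)$. Conservation of $\Omega(Y',Y)$ gives $\langle p'(0),m(0)\rangle=0$ for every polynomial $m(0)$, so $p'(0)=0$. As in Step 3, $y'$ is then constant. This is impossible, since $b\ne0$ and $D_k(0)=1$. By density, $A$ is also onto on perturbations with $\lambda/\bar\rho$ bounded.

On $\mathcal X_{-\delta}$, the range of $1-K_+$ is closed and contains the dense subspace $\mathcal X_\delta$. So the operator is onto, and its kernel has real dimension $2M$ by the index formula. This proves (iii).
\end{proof}

\section{Reduction to a reversible system}

We write $\omega a$ and $ka$ for componentwise products.

\begin{proposition}\label{prop:red}
Assume (S). There are $c,C>0$ such that, for each small $\eps$, there are functions $W_a$ on $\R\times\Sc$ and a vector field $X$ on $\C^{2M}$ with the following properties.

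(i) $\Pi W_a=a$, and $W_a(t+\cdot,\cdot)=W_{a(t)}$ where $\dot a=X(a)$. The map $X(a)+i\omega a$ is $C\eps$-Lipschitz, and $X(\bar a)=-\overline{X(a)}$. Translation by $x$ corresponds to $a\mapsto e^{ikx}a$, which commutes with $X$. Given $q$, if $\eps$ is small enough then $X$ is $C^q$ in $(a,h)$, locally in $h$. Moreover $X(a)=-i\omega a+O(|a|^2)$, and $W_a=E_a+O(|a|^2)$ at $t=0$.

(ii) Every eternal solution bounded by $\eps$ is some $W_a$. Conversely, $W_a$ is an eternal solution if $|a(t)|\le c\eps$ for all $t$.

(iii) For $\|\lambda\|,|a^-|\le c\eps$ there are $a^+$ and $y$ such that $W_a+y$ is an equilibrium from $\bar\rho+\lambda$ whenever it is bounded by $\eps$ on $t\ge0$. They satisfy
\begin{equation}
a^+=A\lambda+Sa^-+\mathcal O(\lambda,a^-),\qquad |y|\le C(\|\lambda\|+|a^-|)e^{-\delta t},\label{eq:graph}
\end{equation}
where $\mathcal O$ is $C\eps$-Lipschitz and $\mathcal O(0,0)=0$.

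(iv) Every equilibrium with $\|f\|_\infty+\|\lambda\|\le c^2\eps$ arises as in (iii), with $|a^-|\le C(\|f\|_\infty+\|\lambda\|)$. If it converges at rate $\delta$ to $W_{a'}$, then $a'=a$.
\end{proposition}

\begin{proof}
Let $\chi$ be smooth and compactly supported, with $\chi(s)=s$ on $[-1,1]$. Put $f^\eps=\eps\chi(f/\eps)$ and
\[
\mathcal N[f]=F[f^\eps]-Kf^\eps,\qquad \mathcal Q[f,\lambda]=\mathcal R[f^\eps,\lambda]-(K_+-K)f^\eps-B\lambda .
\]
For $\|\lambda\|\le\eps$, these maps obey Eqs.~(\ref{eq:E1}) and (\ref{eq:E2}) respectively. The constants are $O(\eps)$ for first derivatives and $O(1)$ for second derivatives.

By Lemma~\ref{lem:linear}(i), the equation $W=(1-K,\Pi)^{-1}(\mathcal N[W],a)$ is a contraction on $\mathcal C_\eta$ for $\eta\in[\delta/2q,\delta]$, if $\eps$ is small. Call its solution $W_a$. Then $a\mapsto W_a-E_a$ is $C\eps$-Lipschitz into $\mathcal C_{\delta/2}$. By Eq.~(\ref{eq:E1}), $\mathcal N$ is $C^i$ from $\mathcal C_\eta$ to $\mathcal C_{\eta'}$ whenever $i\eta<\eta'\le\delta$. The linear isomorphism is smooth in $h$. The theorem on contractions on a scale of Banach spaces \cite{VvG}, used as in Ref.~\onlinecite{FS}, now shows that $W_a\in\mathcal C_\delta$ is $C^q$ in $(a,h)$.

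Put $X(a)=\frac d{dt}\Pi W_a(t+\cdot,\cdot)|_{t=0}$, where the derivative falls on the smooth kernel of $\Pi$. Uniqueness of the fixed point, the symmetries in Lemma~\ref{lem:response} and $D\mathcal N[0]=0$ give (i) and (ii).

On $t\ge0$ consider
\begin{equation}
f=K_+f+B\lambda+\mathcal N[f]+\mathcal Q[f,\lambda].\label{eq:cut}
\end{equation}
The right side does not depend on the values of $f$ for $t<0$. It equals $F_+[f,\lambda]$ when $|f|\le\eps$. Put $f=W_a+y$, with $y=0$ for $t<0$. Then Eq.~(\ref{eq:cut}) becomes $(1-K_+)(y+E_a)=B\lambda+\mathcal S$, where
\[
\mathcal S=(K_+-K)(W_a-E_a)+\big(\mathcal N[W_a+y]-\mathcal N[W_a]\big)+\mathcal Q[W_a+y,\lambda].
\]
When $\|y\|_\delta,|a|,\|\lambda\|\le\eps$, we have $\|\mathcal S\|_\delta\le C\eps(\|y\|_\delta+|a|+\|\lambda\|)$. On this set $\mathcal S$ is also $C\eps$-Lipschitz in $(y,a,\lambda)$, if $y$ and $\mathcal S$ are measured in $\mathcal X_{\delta/2}$. The weaker norm is needed only for the dependence of the middle term on $a$, which is bounded by
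\[
C\sum_ne^{-\kappa n}|y|_{t,n}\,|W_a-W_{a'}|_{t,n}\le C\eps\,e^{-\delta t}e^{\delta t/2}|a-a'|.
\]
By Lemma~\ref{lem:linear}(ii), Picard iteration for $(y,a^+)$ stays in this set and converges in the weaker norm. This proves (iii).

Extend $a^-$ from the kernel in Lemma~\ref{lem:linear}(iii) to a bounded linear map $\Pi^-$ on $\mathcal X_{-\delta}$. Then $(1-K_+,\Pi^-)$ is an isomorphism. The nonlinear terms of Eq.~(\ref{eq:cut}) are $C\eps$-Lipschitz on $\mathcal X_{-\delta}$. So two solutions with the same $\lambda$ and the same value of $\Pi^-$ coincide.

For the solutions just constructed, $\Pi^-f$ equals $a^-$ plus a term of size $O(\|\lambda\|)$ plus a $C\eps$-Lipschitz function of $a^-$ vanishing at $0$. It therefore takes every value of size $O(c^2\eps)$, which gives the first claim in (iv). Finally, (i) implies $|a(t)-a'(t)|\ge e^{-C\eps t}|a-a'|$. If $W_a-W_{a'}=O(e^{-\delta t})$ and $C\eps<\delta$, then $a=a'$.
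\end{proof}

Split a test space as $\Lambda=\Lambda'\oplus\Lambda''$, with $\Lambda''=\Lambda\cap\ker A$, and identify $\Lambda'$ with $\C^M$ through $A$. For small $\eps$, the relation (\ref{eq:graph}) can be solved for $\lambda'$:
\begin{equation}
\lambda'=a^+-Sa^-+\mathcal O'(a,\lambda''),\label{eq:inverse}
\end{equation}
where $\mathcal O'$ is $O(\eps)$-Lipschitz and vanishes at $0$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The set $\Pi\mathcal W$ has zero $2M$-dimensional Hausdorff measure. By Proposition~\ref{prop:red}(ii,iv) and Eq.~(\ref{eq:inverse}), the exceptional $\lambda$ lie in a Lipschitz image of a subset of $\Pi\mathcal W\times\Lambda''$. This is a null set in $\Lambda$.

A travelling wave $W_a$ of speed $c$ satisfies $X(a)=-icka$, so $|(\omega-ck)a|\le C|a|^2$. Thus $c$ is close to one of the $2M$ speeds. If these are distinct, the other $2M-1$ components of the equation determine $a$ as a $C^1$ function of $c$ and of one complex amplitude. The small travelling waves therefore form a set of dimension at most $3<2M$.
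\end{proof}

\section{Travelling and quasi-periodic waves}

\subsection{The first transition}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Part (a) is Proposition~\ref{prop:red} with $M=0$.

Let $M=1$. Translations multiply $a^+$ and $a^-$ by a common phase. So $X$ induces a smooth field in the variables $\varrho=|a|$ and $\zeta=a^-/a^+\in\C\cup\{\infty\}$, which extends to $\varrho=0$. There it is the rotation $\dot\zeta=i(\omega^+-\omega^-)\zeta$, and $\dot\varrho=O(\varrho^2)$ nearby.

The field is reversed by $\zeta\mapsto\bar\zeta$. Hence, for real $\zeta$, we have $\dot\varrho=0$ and $\dot\zeta$ is imaginary. The implicit function theorem gives two smooth curves of rest points with real $\zeta$, issuing from $0$ and $\infty$. These are the travelling waves. In $\C^2$ they form graphs $a^-=\Gamma_1(a^+)$ and $a^+=\Gamma_2(a^-)$, with Lipschitz constants $O(|a|)$.

Move the two curves to $0$ and $\infty$ by a real M\"obius map depending on $\varrho$. On every other orbit, $\arg\zeta$ then turns at the speed $\omega^+-\omega^-+O(\varrho)$. The orbit meets the fixed set of the reversal twice within a bounded time, and so it is periodic. Thus $|a(t)|\le2|a|$ for all $t$, and $W_a$ is periodic in time up to a translation. It is a wave with two phases.

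By Proposition~\ref{prop:red}, the small values of $a^-$ index a family of distinct equilibria, which contains all sufficiently small ones. Each converges to its wave $W_a$. It cannot approach any other wave, because the difference of two waves is almost periodic in $t$.

Since $S$ is invertible, the contraction principle shows that the graph (\ref{eq:graph}) meets each of the graphs of $\Gamma_1$ and $\Gamma_2$ exactly once. The intersection is $a=0$ exactly when $A\lambda+\mathcal O(\lambda,0)=0$. This equation defines a Lipschitz manifold of codimension two. The amplitude formula follows by applying Proposition~\ref{prop:red}(iv) with $\eps$ a fixed multiple of $\|\lambda\|$.
\end{proof}

\subsection{Invariant tori}

We need a reversible KAM theorem in finite smoothness. Results of this type are known \cite{Moser,Sevryuk,Wagener}, and we include a proof of the version we use.

The variables are $\theta\in\T^M$ and $w=(y,\zeta)\in\R^M\times\C^M$, with $|w|\le w_0$. The reversal is $(\theta,y,\zeta)\mapsto(-\theta,y,\bar\zeta)$. A parameter $p$ ranges over a compact box. A \emph{normal form} with frequencies $\omega^\pm(p)$ is the field $\dot\theta=\omega^+$, $\dot y=0$, $\dot\zeta=i\omega^-\zeta$.

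\begin{lemma}\label{lem:kam}
For $s\ge2$ and $\tau>0$ there is an integer $\beta$ such that the following holds with $q=18\beta$. Let $N$ be a normal form of class $C^q$, and let $L$ be large enough. Let $X$ be reversible, with $\|X-N\|_{C^q}\le L^{-4\beta}$, derivatives in $p$ included. Then there are $\nu^\pm(p)$ and $\Psi(\theta,p)$ with
\[
\|\nu-\omega\|_{C^s}+\|\Psi-(\theta,0)\|_{C^1}\le L^{-\beta},
\]
such that $t\mapsto\Psi(\theta+\nu^+t,p)$ is an orbit of $X$ whenever
\begin{equation}
|n\cdot\nu^++m\cdot\nu^-|\ge L^{-1}(1+|n|)^{-\tau}\quad\text{for all }(n,m)\in\Z^{2M}\setminus\{0\},\ |m|_1\le2.\label{eq:dio}
\end{equation}
If $X$ commutes with $(\theta,y,\zeta)\mapsto(\theta-kx,y,e^{-ikx}\zeta)$, then $\Psi$ is equivariant.
\end{lemma}

\begin{proof}
For $i\ge s$, let $\|\cdot\|_i$ bound the derivatives of total order at most $i$, of which at most $s$ are in $p$. The \emph{low part} of a field consists of its $\theta$-component at $w=0$ and the affine part in $w$ of its $w$-component.

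We describe one step. Write $X=N+P+Q$, where $N$ is a normal form with frequencies $\nu$, $P$ is low, and $Q$ has zero low part. Put $e=\|P\|_s$ and $\mathsf b=\|X\|_q$, and assume
\begin{equation}
e\le L^{-3\beta},\qquad \mathsf b\le L^{2q/3},\qquad\|X\|_{s+4}\le L.\label{eq:ind}
\end{equation}

In the coordinates $y,\zeta,\bar\zeta$, the bracket with $N$ is diagonal on low Fourier monomials. Its eigenvalues are $id$, with $d=n\cdot\nu^++m\cdot\nu^-$ and $|m|_1\le2$. The terms of a reversible low field with $(n,m)=0$ form a normal form, since reversibility excludes $\partial_{y_i}$ and $y_j\partial_{y_i}$ and makes the coefficient of $\zeta_j\partial_{\zeta_j}$ imaginary. For the other terms we replace $1/d$ by $\chi_1(L^{\tau+2}d)/d$. Here $\chi_1$ is smooth and even, vanishes near $0$, and equals $1$ outside $[-1,1]$.

We seek a low field $Y$. The low part of $[Y,Q]$ depends only on the $w$-component $Y_0$ of $Y$ at $w=0$, and it has no such component itself. We first find $Y_0$ from the modes $|n|\le L$ of $P$. We then find the rest of $Y$ from the modes $|n|\le2L$ of $P+\mathrm{low}[Y_0,Q]$. This gives
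\[
P+[Y,N]+\mathrm{low}[Y,Q]=\hat N+\Delta+\text{tail}.
\]
Here $\hat N$ is a normal form, and $\Delta$ collects the terms omitted because of $\chi_1$. The tail involves only modes $|n|>L$ of $P$ and $Q$. The field $\Delta$ is reversible and $Y$ commutes with the reversal. All three are trigonometric polynomials in $\theta$ of degree at most $2L$, so
\[
\|Y\|_i+\|\Delta\|_i+\|\hat N\|_i\le L^{i+\beta_0}e\qquad(s\le i\le q+1),
\]
where $\beta_0$ depends only on $M,s,\tau$. We choose $\beta$ large compared with $\beta_0+s+\tau$.

Let $X'$ be the pullback of $X-\Delta$ by the time-one map $\Phi$ of $Y$, on a ball in $w$ that is smaller by $L^{-\beta}$. Put $N'=N+\hat N$. Taylor's formula bounds the new low error by terms quadratic in $(P,Y,\Delta)$ and by the tail. The usual tame estimate for compositions bounds the other norms. We obtain
\[
e'\le L^\beta e^2+L^{\beta-q}\mathsf b,\qquad \mathsf b'\le C(\mathsf b+L^{q+\beta}e),\qquad\|X'\|_{s+4}\le CL.
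\]
Thus $e'\le2L^{-5\beta}$ and $\mathsf b'\le L^q$, so Eq.~(\ref{eq:ind}) holds again with $L'=L^{3/2}$.

The iteration is defined for every $p$. The frequencies converge in $C^s$, and the compositions of the maps $\Phi$ converge in $C^1$. Let $\Psi$ be the limit at $w=0$. At the step with scale $L_j$, the frequencies are within $O(L_j^{-2\beta})$ of their limit. If the limit satisfies Eq.~(\ref{eq:dio}), then $|d|\ge L_j^{-\tau-2}$ for $|n|\le2L_j$, and $\Delta=0$ at every step. Since $e\to0$, the limiting torus is invariant. Every operation commutes with the stated symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kam}]
The frequencies are analytic in $h$. By (N), the finitely many Wronskians of $(\omega_1^+,\dots,\omega_M^+,m\cdot\omega^-)$ have isolated zeros. So we may take $H$ to be a short compact interval on which none of them vanishes. Let $s=M+1$ and $\tau=M(M+1)$. Fix a cutoff in Proposition~\ref{prop:red} for which $X$ is $C^{q+2}$.

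\emph{Step 1: construction of the waves.} Fix $\varrho_0>0$. For a small scale $\varsigma$, put
\[
a_j^+=\varsigma(\varrho_j+y_j)e^{-i\theta_j},\qquad a_j^-=\varsigma\bar\zeta_j,\qquad p=(h,\varrho)\in H\times[\varrho_0,1]^M,\qquad w_0=\varrho_0/2 .
\]
In these variables $X$ is reversible and within $O(\varsigma)$ of a normal form in $C^q$. Lemma~\ref{lem:kam} applies with $L$ a constant multiple of $\varsigma^{-1/(4\beta)}$. Call $p$ \emph{good} if Eq.~(\ref{eq:dio}) holds. In the original coordinates, $\Psi$ becomes a map $U(\theta,p)$ with
\begin{equation}
\big\|\varsigma^{-1}U-(\varrho e^{-i\theta},0)\big\|_{C^1}\to0\quad\text{as }\varsigma\to0.\label{eq:U}
\end{equation}
For good $p$, the orbit of $U(\theta,p)$ stays of size $O(\varsigma)$, so it gives an eternal solution. By equivariance, this solution is $\mathsf w(\theta+\nu^+t-kx)$, where
\[
\mathsf w(\theta)=W_{U(\theta,p)}(0,0)=\varsigma\sum_j\varrho_j\cos\theta_j+o(\varsigma).
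\]
Its spectrum contains the $M$ rationally independent vectors $(k_j,\nu_j^+)$. Hence it has exactly $M$ phases.

\emph{Step 2: most amplitudes are good.} Fix $\varrho$ and $(n,m)\neq0$, and consider $(n\cdot\nu^++m\cdot\nu^-)/(1+|n|)$ as a function of $h$. It is bounded in $C^{M+1}$. By the Wronskian condition, at each point one of its derivatives of order at most $M$ is bounded away from zero. Both bounds are uniform in $(n,m)$ and $\varrho$. Such a function has modulus below $\eta$ on a set of measure $O(\eta^{1/M})$; see Ref.~\onlinecite{Russmann}, Theorem 17.1.

Summing over $(n,m)$ shows that the bad $p$ have measure $O(L^{-1/M})$. This bound is summable over the scales $\varsigma=2^{-i}$. By Fubini's theorem, for almost every $h$ the measure of the bad $\varrho$ tends to zero along these scales. We fix an $h$ for which this holds for every rational $\varrho_0$.

\emph{Step 3: most initial data reach the waves.} Apply Proposition~\ref{prop:red} again, now with $\eps$ a large fixed multiple of $\varsigma$. By part (ii), the waves of Step 1 are still the functions $W_a$, with the same coordinates $a=\Pi W$.

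Fix $\lambda''$ with $\|\lambda''\|\le\varsigma$, and insert $a=U(\theta,p)$ in Eq.~(\ref{eq:inverse}). By Eq.~(\ref{eq:U}), the resulting map $\varrho e^{-i\theta}\mapsto\lambda'/\varsigma$ tends to the identity, uniformly and in Lipschitz norm. So the image of the compact set of good amplitudes fills the unit polydisc, up to measure $O(\varrho_0^2)+o(1)$, uniformly in $\lambda''$. For each $\lambda$ obtained in this way, Proposition~\ref{prop:red}(iii) gives an equilibrium of size $O(\varsigma)$ that converges to the wave at rate $\delta$.

Integrate over $\lambda''$, and let $\varrho_0$ tend to zero sufficiently slowly with $\varsigma$. Using the scale $\varsigma$ on the dyadic shell where $\|\lambda\|$ is comparable to $\varsigma$, we obtain a set of density one with the stated asymptotics.
\end{proof}

\section{Counting the neutral modes}\label{sec:count}

For the $n$th wavenumber, put $b=k^2$, $\mathsf P=\xi/k$ and $z=\omega/b$. In terms of the original parameters,
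\[
b=\frac{2\pi^2n^2\sigma^2r^{3/2}}{l^2},\qquad \mathsf P=\frac{\xi l}{\pi n\sigma^2r},\qquad \phi_k=\frac{\sin(2\pi n/l)}{2\pi n/l},
\]
and
\[
D_k=1-\gamma\phi_k\,z(z+\mathsf P)\int_0^\infty\cos(zt)\,e^{-t+b(1-e^{-t/b})}dt .
\]

\subsection{Long domains}

\begin{proof}[Proof of Theorem~\ref{thm:count}(a)]
The ratio $r/l$ is fixed, so $\mathsf P$ does not depend on $l$. Choose $H$ so that $0<|\gamma|<1$ and $R(h):=r_*(h)/r\in(M,M+1)$ on its closure. By Eq.~(\ref{eq:apriori}), neutral modes have $n$ and $|z|$ bounded independently of $l$. For these $n$, we have $b\to0$ and $\phi_k\to1$ as $l\to\infty$. Therefore
\[
D_k\to\frac{(1-\gamma)z^2-\gamma\mathsf Pz+1}{1+z^2},
\]
locally uniformly in $|\mathrm{Im}\,z|<1$ and uniformly in $h$.

The discriminant of the numerator is $\gamma^2\mathsf P^2(1-n^2/R(h)^2)$. By Hurwitz's theorem and the reality of $D_k$, for large $l$ there are two simple real roots if $n\le M$, and none otherwise. After division by a common nonvanishing factor, the frequencies converge to
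\[
n\big(1\pm\mathrm{sgn}(\gamma)\,d_n\big),\qquad d_n=\sqrt{1-n^2/R(h)^2}.
\]
In particular, the speeds are distinct.

The function $R(h)$ is not constant, and the $d_n$ have different branch points as functions of $R$. So $1,d_1,\dots,d_M$ are linearly independent. A relation $\sum_n\alpha_n\omega_n^++\alpha_0\,m\cdot\omega^-=0$ between the limits thus forces $\alpha_n=\alpha_0m_n$ and $\alpha_0\sum_nnm_n=0$. Since $\sum_nnm_n\ne0$ when $0<|m|_1\le2$, the relation is trivial. Linear independence persists under uniform approximation, which gives (N).
\end{proof}

\subsection{The example of Grover and Huo}

\begin{lemma}\label{lem:two}
If $b\le1$ and $0<\gamma\phi_k<1$, then $D_k$ has at most two real roots, counted with multiplicity.
\end{lemma}

\begin{proof}
There are no roots with $\omega\le0$, since $0\le c^2I_k\le1$. For $\omega>0$, it suffices to show that every critical point of $\omega(\omega+k\xi)I_k(\omega)$ is a nondegenerate maximum.

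Put $e_p=(b+p)^2+\omega^2$. Expand the integrand of $I_k$ in powers of $e^{-t}$, and use the identity $1/e_p=\sum_{n\le p}\prod_{j<n}(e_j-e_p)/(e_0\cdots e_n)$. This gives the absolutely convergent series
\begin{equation}
I_k=e^b\sum_{p\ge0}\frac{(-b)^p}{p!}\,\frac{b+p}{e_p}=\sum_{n\ge0}\frac{n!\,b^nc_n}{e_0\cdots e_n},\label{eq:series}
\end{equation}
where
\[
c_n=e^b\sum_{j\ge0}\frac{(-b)^j}{j!}(b+n+j)\binom{2n+2b+j-1}{n}.
\]
Let $\mathsf C=1+t\mathsf C^2$ be the Catalan series, for which $\sum_n\binom{2n+\alpha-1}nt^n=\mathsf C^\alpha/(2-\mathsf C)$. Put $\mathsf G=\mathsf C^{2b}e^{b(1-\mathsf C)}$. Then $t\partial_t\log\mathsf G=b(\mathsf C-1)$, and
\[
\sum_nc_nt^n=(b-b\mathsf C+t\partial_t)\frac{\mathsf G}{2-\mathsf C}=\mathsf G\;t\partial_t\frac1{2-\mathsf C}.
\]
Hence $c_0=0$ and all $c_n\ge0$.

Put $x_p=\omega^2/e_p$, $\ x=\omega/(\omega+k\xi)$ and $\varrho_n=2\sum_{p=2}^nx_p$. Then
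\[
\Sigma:=-\omega I_k'/I_k=2x_0+2x_1+\langle\varrho\rangle,
\]
where the average has the weights of the second series in Eq.~(\ref{eq:series}). A critical point satisfies $\Sigma=1+x$. We must show that $\omega\Sigma'>x(1-x)$ there.

From $x_0+x_1<1$ we get $\omega^2<b(b+1)$, so $x_p\le2/((p+1)^2+2)$. It follows that $2x_2+\varrho_\infty<2$, and
\[
\omega\langle\varrho\rangle'=\langle\omega\varrho'\rangle-\mathrm{Var}\,\varrho\ge\big(2-2x_2-\varrho_\infty\big)\langle\varrho\rangle\ge0 .
\]
Thus $\omega\Sigma'\ge4x_0(1-x_0)$. If $x_0\ge1/2$, this is at least $2(1-x_0)\ge1-x$. If $x_0<1/2$, then $x_p\le2x_0/(p+1)^2$ for $p\ge1$, and $\Sigma>1$ forces $x_0>1/5$. In that case $4x_0(1-x_0)>1/4\ge x(1-x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(b)]
Here $\gamma=0.6$ and $\mathsf P=2.224\ldots/n$. For $n\ge2$ we have $|\gamma\phi_k|(1+\mathsf P)<0.97$, so Eq.~(\ref{eq:apriori}) excludes neutral modes. For $n=1$ we have $b=0.5649\ldots$ and $\gamma\phi_k=0.5612\ldots$. At $\omega=0.7$, the first four terms of the alternating series in Eq.~(\ref{eq:series}) give $I_k>0.78$, and hence $D_k(0.7)<-0.05$. By Lemma~\ref{lem:two}, there are exactly two roots, and both are simple.
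\end{proof}

\section{Conclusions and Discussion}

The eigenvalue collision found in Ref.~\onlinecite{GH} does lead to travelling waves, but it does not select one. In the first window, a continuum of waves exists at each parameter value, and the amplitude that is reached records the initial perturbation. On long domains, further transitions occur near $r_*/2,\ r_*/3,\dots$. Beyond the second one, small travelling waves no longer attract typical nearby data at a fixed exponential rate. Waves with $M$ phases do, and they have the least possible number of parameters. This has consequences for inverse modelling, since an attracting wave of fixed amplitude behaves differently from the families found here.

Several questions remain. Our lower bound counts parameters, and does not exclude resonant waves with fewer phases that occur in large families. For $M\ge2$ we do not describe the long-time behaviour of every small equilibrium. We have also not treated waves of large amplitude, or determined which equilibria arise as limits of finite-horizon games.

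\end{document}
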